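# Matching Bounds for the Original Chain of Parallel Tempering for Sampling Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering (PT) runs Markov chains at several temperatures, but samples and gradient estimates for a restricted Boltzmann machine (RBM) are taken only from the chain at the original temperature. Spectral gap bounds describe the product of all chains instead. We characterize the convergence of the original chain for every binary RBM, without mixing assumptions. The only obstruction is a reweighting of the states that distorts the model distribution and that Gibbs sampling nearly preserves at all temperatures. This gives upper and lower bounds on the running time that agree up to a fixed polynomial factor, and hence a necessary and sufficient condition for rapid convergence. The lower bound holds for every choice of temperatures and exchange moves. The upper bound holds for uniformly spaced inverse temperatures and covers time averages of the non-reversible algorithm used in practice. Uniform spacing is therefore optimal up to a polynomial factor on every RBM. We also construct RBMs whose original chain converges in polynomial time although the spectral gap is exponentially small for every choice of temperatures.

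*Keywords:* restricted Boltzmann machines, parallel tempering, marginal convergence, metastability

## 1. Introduction

Training a restricted Boltzmann machine (RBM, [1, 2]) requires samples from the model distribution, and parallel tempering (PT, [3]) is a standard way to obtain them [4, 5]. Fischer and Igel [6] gave the first bound on the convergence rate of PT for RBMs and derived from it a bound on the gradient bias. Their discussion leaves four questions open:

1. Can one analyze the *original chain*, which delivers the samples, instead of the product of all chains?
2. Under which conditions is convergence slow?
3. How good is the uniform spacing of inverse temperatures that their bound favors?
4. What can be said about the non-reversible algorithm used in practice?

Most of the theory of PT concerns the product chain. Its spectral gap has been bounded from below by Madras and Zheng [7], Woodard et al. [8], Lee and Shen [9], and recently Son [10] and Rudzis [11]. Bhatnagar and Randall [12] and Woodard et al. [13] give examples of, and sufficient conditions for, torpid mixing. Surjanovic et al. [14] do bound the original chain, also for non-reversible PT [15]. They assume that every local update draws a fresh, independent energy from its equilibrium distribution, which Gibbs sampling of an RBM does not do in general.

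We answer the four questions up to polynomial factors, for worst-case starting states and arbitrary RBMs. Our starting point is that a Markov chain quickly becomes *locally stationary* even if it does not mix (Liu et al. [16], see also [17]). The main work is to determine what local stationarity means for PT.

Section 2 fixes the setting, and section 3 presents the results. Section 4 collects the general tools for the proof in section 5. Sections 6 and 7 discuss and summarize the findings.

## 2. Background

We recall RBMs and PT and define the error to be bounded. Throughout, $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

### 2.1. Restricted Boltzmann machines

A binary RBM with $m$ visible and $n$ hidden units has states $z=(v,h)\in\Omega=\{0,1\}^{m+n}$ and energy

$$E(v,h)=-\sum_{i,j}h_iw_{ij}v_j-\sum_jb_jv_j-\sum_ic_ih_i .$$

Let $\Delta=\max E-\min E$. This is at most the sum of the absolute values of the parameters. For $\beta\in[0,1]$ let $\pi_\beta(z)\propto e^{-\beta E(z)}$. The model distribution is $\pi=\pi_1$.

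A *layer update* at inverse temperature $\beta$ redraws one layer from its conditional distribution under $\pi_\beta$ given the other layer. The matrix $T_\beta$ updates one of the two layers, chosen uniformly.

### 2.2. Dirichlet forms and the spectral gap

Write $\|\cdot\|_\beta$ for the norm of $L^2(\pi_\beta)$. The Dirichlet form of $T_\beta$ is

$$D_\beta(g)=\tfrac12\sum_{z,z'}\pi_\beta(z)T_\beta(z,z')\,(g(z)-g(z'))^2 .$$

The two layer updates are the orthogonal projections onto the functions of $h$ and the functions of $v$. Thus $D_\beta(g)$ is the mean of the squared distances from $g$ to these two subspaces. It follows that $\sqrt{D_\beta}$ is a seminorm bounded by $\|\cdot\|_\beta$. Since $\pi_{\beta'}\le e^{|\beta-\beta'|\Delta}\pi_\beta$, it also follows that

$$\|g\|_{\beta'}^2\le e^{|\beta-\beta'|\Delta}\|g\|_\beta^2,\qquad D_{\beta'}(g)\le e^{|\beta-\beta'|\Delta}D_\beta(g). \tag{1}$$

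The spectral gap $\operatorname{Gap}(U)$ of a reversible matrix $U$ is the minimum of $\langle f,(I-U)f\rangle/\operatorname{Var}(f)$ over non-constant $f$. For non-negative unit vectors $f,f'\in L^2(\nu)$, the Cauchy–Schwarz inequality bounds the total variation distance by

$$d_{\rm TV}(f^2\nu,f'^2\nu)\le\sqrt{1-\langle f,f'\rangle^2}\le\|f-f'\| . \tag{2}$$

### 2.3. Parallel tempering

A *ladder* is a sequence $\beta_0,\dots,\beta_N\in[0,1]$ with $\beta_N=1$. The PT chain has states $x=(x_0,\dots,x_N)\in\Omega^{N+1}$ and stationary distribution $\Pi(x)=\prod_t\pi_{\beta_t}(x_t)$. Norms and inner products without a subscript refer to $L^2(\Pi)$.

An *exchange move* is any transition matrix that preserves $\Pi$ and can only permute the components of $x$. A *PT scheme* is a ladder together with a finite sequence of exchange moves and layer updates, where component $t$ is updated at $\beta_t$. The sequence may be random, but is drawn independently of the states.

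The *cost* of a scheme is its expected number of layer updates, so exchange moves are free. The *output* is the final value of $x_N$. Plain Gibbs sampling is the case $N=0$.

Let $\tau_t$ transpose $x_t$ and $x_{t+1}$. The Metropolis swap $Q_t$ applies $\tau_t$ with probability $\min\{1,\Pi(\tau_tx)/\Pi(x)\}$. We consider two standard chains.

* **The reversible chain $P=QTQ$** of [6, 7, 8]. Both $T$ and $Q$ hold with probability $\frac12$. Otherwise $T$ applies $T_{\beta_t}$ to a uniformly chosen component $t$, and $Q$ applies a uniformly chosen $Q_t$ (with $Q=I$ if $N=0$). The eigenvalues of $P$ are non-negative.
* **The non-reversible chain $R$** used in RBM training [6, section 2.4]. It updates all hidden layers, then all visible layers, then applies all $Q_t$ with even $t$, and finally all $Q_t$ with odd $t$. We study its time average $\bar R_k=\frac1k\sum_{j=0}^{k-1}R^j$.

Both $P^k$ and $\bar R_k$ are PT schemes, of cost at most $k$ and $2(N+1)k$, respectively.

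### 2.4. The error of the original chain

Fix any non-empty class $\Phi$ of functions $\Omega\to[0,1]$, and for a distribution $\nu$ on $\Omega$ let

$$\operatorname{err}(\nu)=\sup_{\varphi\in\Phi}|\nu(\varphi)-\pi(\varphi)| .$$

If $\Phi$ contains all such functions, this is $d_{\rm TV}(\nu,\pi)$. If $\Phi$ consists of the functions $v_j$, $\pi(h_i=1\mid v)$, and $v_j\,\pi(h_i=1\mid v)$, it is the largest bias of a component of the usual log-likelihood gradient estimate. In every case, $\operatorname{err}$ is convex and 1-Lipschitz with respect to $d_{\rm TV}$.

The error $\operatorname{Err}$ of a scheme is the maximum, over all starting states, of $\operatorname{err}$ of its output distribution.

## 3. Main Result

A *reweighting* is a function $g:\Omega\to[0,\infty)$ that is not identically zero. It defines a second tempered family

$$\pi^g_\beta(z)\propto g(z)^2e^{-\beta E(z)} .$$

The *leak* of $g$ measures how quickly Gibbs sampling moves away from this family at the most effective temperature:

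$$\rho(g)=\max_{0\le\beta\le1}\rho_\beta(g),\qquad \rho_\beta(g)=\frac{D_\beta(g)}{\|g\|_\beta^2}\le1 .$$

The largest error that a reweighting with leak at most $r$ can cause is

$$B(r)=\sup\{\operatorname{err}(\pi^g_1):\rho(g)\le r\}.$$

The definition of $B$ involves neither a ladder nor replicas nor swaps. Nevertheless, $B$ determines the convergence of the original chain.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every RBM and every class $\Phi$.*

*(a) Every PT scheme of cost $W$ satisfies, for all $r\ge0$,*

$$\operatorname{Err}\ \ge\ B(r)-\sqrt{8rW}.$$

*(b) Let $N\ge\max\{2,\Delta\}$, $\beta_t=t/N$, $\varepsilon\in(0,1)$, and $\Lambda=C(N+m+n)^{13}\varepsilon^{-7}$. For every $k\ge1$ and every starting state, the output distributions of $P^k$ and $\bar R_k$ are each within total variation distance $\varepsilon$ of a mixture of distributions $\pi_1^g$ with $\rho(g)\le\Lambda/k$. In particular,*

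$$\max\{\operatorname{Err}(P^k),\operatorname{Err}(\bar R_k)\}\ \le\ B(\Lambda/k)+\varepsilon .$$

The proof is the subject of section 5. For the uniform ladder, the two parts combine to

$$B\Big(\frac{\varepsilon^2}{8k}\Big)-\varepsilon\ \le\ \operatorname{Err}(P^k)\ \le\ B\Big(\frac{\Lambda}{k}\Big)+\varepsilon .$$

Applying part (a) to a competing scheme, with $r=\Lambda/k$, shows that uniform spacing is nearly optimal.

**Corollary 1.** *Suppose that some PT scheme, with any ladder and any exchange moves, has cost $W$ and error $\alpha$. Then the chains in theorem 1(b) have error at most $\alpha+2\varepsilon$ for all $k\ge8\Lambda W/\varepsilon^2$.*

With $N=\max\{2,\lceil\Delta\rceil\}$, the overhead is a fixed polynomial in $m+n$, $\Delta$, and $1/\varepsilon$. It depends neither on $W$, which may be exponential, nor on the competitor's number of temperatures. The competitor may be plain Gibbs sampling.

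**Corollary 2.** *For a family of RBMs with $\Delta$ polynomially bounded in $m+n$, the following are equivalent. All polynomials are in $m+n$ and may depend on $\varepsilon$.*

1. *For every $\varepsilon>0$, some PT scheme of polynomial cost has error at most $\varepsilon$.*
2. *For every $\varepsilon>0$, the uniform ladder with $N=\max\{2,\lceil\Delta\rceil\}$ gives $\operatorname{Err}(P^k)\le\varepsilon$ and $\operatorname{Err}(\bar R_k)\le\varepsilon$ for all $k$ beyond a polynomial bound.*
3. *For every $\varepsilon>0$, there is an inverse polynomial lower bound on the leak of all $g$ with $\operatorname{err}(\pi^g_1)>\varepsilon$.*

Indeed, theorem 1(a) gives $1\Rightarrow3$, theorem 1(b) gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial.

The next theorem, proved in Appendix B, shows that the spectral gap of the product chain cannot provide such a characterization, even after optimizing the ladder.

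**Theorem 2.** *There are RBMs with two hidden units, $m\to\infty$ visible units, and $\Delta=O(m)$ with the following properties.*

*(a) In total variation, $B(r)\le10\sqrt r+e^{-\Omega(m)}$. Hence the original chain of the uniform ladder with $N=\lceil\Delta\rceil$ has error at most $\varepsilon+e^{-\Omega(m)}$ after $\operatorname{poly}(m/\varepsilon)$ steps.*

*(b) $\operatorname{Gap}(P)\le e^{-\Omega(m)}$ uniformly over all ladders, and plain Gibbs sampling needs $e^{\Omega(m)}$ updates to reach total variation error $\frac12$.*

## 4. Bounding Chains That Have Not Mixed

This section provides three tools. The first shows that a reweighting with small leak survives. The other two show that every chain approaches a distribution that changes only slowly.

### 4.1. Reweighted product distributions

**Lemma 1.** *Let $\beta_0,\dots,\beta_N\in[0,1]$ be arbitrary, let $g$ be a reweighting, and put $r=\max_t\rho_{\beta_t}(g)$ and $\Pi^g=\prod_t\pi^g_{\beta_t}$.*

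*(i) A fixed sequence of exchange moves and $W$ layer updates, started from $\Pi^g$, ends within total variation distance $\sqrt{8rW}$ of $\Pi^g$.*

*(ii) For every $t$, we have $\operatorname{Gap}(P)\,d_{\rm TV}(\pi^g_{\beta_t},\pi_{\beta_t})^2\le r$.*

The estimate for a sequence of projections in (i) is of the type known as a quantum union bound [18].

*Proof.* The unit vector $u(x)=\prod_tg(x_t)/\|g\|_{\beta_t}$ satisfies $\Pi^g=u^2\Pi$. It is symmetric in its arguments, so $Uu=u$ for every exchange move $U$.

Let $A_1,\dots,A_J$ be the adjoints of the steps. They are transition matrices preserving $\Pi$, and hence contractions. Put $f_0=u$, $f_j=A_jf_{j-1}$, and $\alpha=\langle u,f_J\rangle\in[0,1]$.

An exchange move leaves $\langle u,f_j\rangle$ unchanged. A layer update is an orthogonal projection $K$ with $\|(I-K)u\|^2\le2r$. For such a step,

$$\langle u,f_{j-1}-f_j\rangle=\langle(I-K)u,(I-K)f_{j-1}\rangle\le\sqrt{2r}\,\sqrt{\|f_{j-1}\|^2-\|f_j\|^2}.$$

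Summing, and using Cauchy–Schwarz and $\|f_J\|\ge\alpha$, gives $1-\alpha\le\sqrt{2rW(1-\alpha^2)}$. Hence $1-\alpha\le4rW$ and $1-\alpha^2\le8rW$. The final density is $A_J\cdots A_1(u^2)$, which is at least $f_J^2$ by Jensen's inequality. Now (2) proves (i).

For (ii), $Qu=u$ implies $\langle u,(I-P)u\rangle=\langle u,(I-T)u\rangle\le r$. Moreover, $\operatorname{Var}(u)=1-\langle u,1\rangle^2\ge d_{\rm TV}(\Pi^g,\Pi)^2$ by (2), and passing to a marginal does not increase the distance. ∎

### 4.2. General results

Let $U$ be any transition matrix that preserves $\Pi$, and let $H\ge\ln(1/\min\Pi)$. The following lemma is a version of the entropy argument in [16, 17] that does not require reversibility.

**Lemma 2.** *For any distribution $\mu_0$, let $\mu=\frac1\ell\sum_{j<\ell}\mu_0U^j$ and $G=\sqrt{\mu/\Pi}$. Then $1-\langle G,UG\rangle\le2(H+1)/\ell$.*

*Proof.* Let $A$ be the adjoint of $U$, and let $F_j=A^j(\mu_0/\Pi)$ be the density at time $j$. For $F\ge0$ define

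$$V(F)=\Pi(F)-\|A\sqrt F\|^2=\sum_x\Pi(x)\operatorname{Var}_{A(x,\cdot)}(\sqrt F).$$

The standard inequality $\operatorname{Var}_\nu(\sqrt F)\le\nu(F\ln F)-\nu(F)\ln\nu(F)$ yields

$$V(F_j)\le\Pi(F_j\ln F_j)-\Pi(F_{j+1}\ln F_{j+1}).$$

These entropies lie in $[0,H]$. The functional $V$ is convex because $(\sqrt a-\sqrt b)^2$ is jointly convex. Therefore $1-\|AG\|^2=V(G^2)\le H/\ell$.

Put $G_+=\sqrt{A(G^2)}$, so that $G_+\ge AG\ge0$. Then

$$\|G_+-AG\|^2\le1-\|AG\|^2\le H/\ell,\qquad \|G_+-G\|^2\le\Pi(|F_\ell-F_0|)/\ell\le2/\ell .$$

Consequently, $2(1-\langle G,AG\rangle)=\|G-AG\|^2+1-\|AG\|^2\le(3H+4)/\ell$. ∎

For the reversible chain, the next lemma removes the averaging. It is proved in Appendix A.

**Lemma 3.** *Let $U$ be reversible with non-negative eigenvalues, let $\varepsilon\in(0,1)$, and put $d=\lceil\log_2(e^H/\varepsilon)\rceil$. Then $d_{\rm TV}(U^{k+j}(x,\cdot),U^k(x,\cdot))\le3\varepsilon$ for all $x$ and all integers $0\le j\le\varepsilon k/(16d^2)$.*

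## 5. Proof of the Main Result

Part (a) follows from lemma 1(i). Take $g$ with $\rho(g)\le r$ and start the scheme from $\Pi^g$. After averaging over the random sequence of steps and using Jensen's inequality, the output is within $\sqrt{8rW}$ of $\pi_1^g$. Since $\operatorname{err}$ is convex, some deterministic start has error at least $\operatorname{err}(\pi^g_1)-\sqrt{8rW}$.

Part (b) takes five steps. Steps 1 and 2 show that the density of the PT chain becomes nearly invariant under updating one component and under carrying it along the ladder. The components may still be strongly dependent. Step 3 conditions on all components but one and superposes the results, which gives one reweighting per temperature. Step 4 glues these into a single reweighting, and step 5 collects the estimates.

From now on, $\beta_t=t/N$ with $N\ge\max\{2,\Delta\}$. Put $M=N+m+n$. Since $\min\pi_\beta\ge2^{-(m+n)}e^{-\Delta}$, we may take $H=M^2$.

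Let $x_{-t}\in\Omega^N$ be $x$ without component $t$. For $y\in\Omega^N$, let

$$[y,z]_s=(y_1,\dots,y_s,z,y_{s+1},\dots,y_N)$$

be the state obtained by inserting $z$ at level $s$. We use the levels $\mathcal I=\{s\in\{0,\dots,N\}:s\equiv N \bmod 2\}$.

Call a unit vector $G\ge0$ *$\eta$-stationary* if it has the following two properties.

**(S1)** For all $s\in\mathcal I$,
$$\sum_{y,z,z'}\Pi([y,z]_s)\,T_{\beta_s}(z,z')\,\big(G([y,z]_s)-G([y,z']_s)\big)^2\le\eta .$$

**(S2)** For all $s\in\mathcal I\setminus\{N\}$, there is a bijection $\sigma_s$ of $\Omega^N$ that changes the energy at each position by at most $2N^{-2}$ and satisfies
$$\sum_{y,z}\Pi([y,z]_s)\,\big(G([y,z]_s)-G([\sigma_sy,z]_{s+2})\big)^2\le\eta .$$

We repeatedly use that $\|f\circ S\|\lesssim\|f\|$ if the bijection $S$ changes $\Pi$ by at most a constant factor. This applies to $\tau_t$, for which the factor is at most $e^{\Delta/N}\le e$.

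### 5.1. Step 1: Stationarity for the reversible chain

Apply lemma 2 with $\mu_0=P^k(x,\cdot)$ and $\ell=\lfloor\varepsilon k/(16d^2)\rfloor+1$, where $d\lesssim M^2/\varepsilon$ is as in lemma 3. The resulting distribution $G^2\Pi$ is within $3\varepsilon$ of $P^k(x,\cdot)$, and

$$\eta_0:=\langle G,(I-P)G\rangle\lesssim\frac{M^6}{\varepsilon^3k}.$$

The holding probabilities imply $P\ge T/4$ and $P\ge Q/4$ entrywise. Comparing Dirichlet forms, the first inequality gives (S1) with $\eta\lesssim N\eta_0$. Every swap is accepted with probability at least $1/e$, so the second gives $\|G-G\circ\tau_t\|^2\lesssim N\eta_0$ for all $t$.

Since $\tau_{s+1}\tau_s[y,z]_s=[y,z]_{s+2}$, the triangle inequality gives (S2) with $\sigma_s$ equal to the identity. Thus $G$ is $\eta$-stationary with

$$\eta\lesssim\frac{M^7}{\varepsilon^3k}. \tag{3}$$

### 5.2. Step 2: Stationarity for the non-reversible chain

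The chain $R$ swaps states of equal energy with certainty, so its density need not become invariant under a single swap. We let these forced swaps take place and record them in $\sigma_s$.

Call the pair $(i,i+1)$ *near* in $x$ if $|E(x_i)-E(x_{i+1})|\le N^{-2}$, and *far* otherwise. Let $S_t$ swap the pair $(t,t+1)$ together with all other near pairs $(i,i+1)$ with $i\equiv t\bmod2$. This is an involution that changes $\Pi$ by a factor of at most $e^2$. Moreover,

$$S_t[y,z]_t=[y',z]_{t+1}, \tag{4}$$

where $y\mapsto y'$ is an involution that does not depend on $z$ and changes the energy at each position by at most $N^{-2}$.

**Lemma 4.** *Let $\hat Q$ be the product of all $Q_i$ with $i\equiv t\bmod 2$. If $\|f\|^2-\|\hat Qf\|^2\le\delta$, then $\|\hat Qf-f\circ S_t\|^2\lesssim N^5\delta$.*

*Proof.* Write $Q_i=Q_i^{\rm near}Q_i^{\rm far}$, where each factor acts as $Q_i$ on pairs of its type and holds otherwise. Correspondingly, $\hat Q=Q^{\rm near}Q^{\rm far}$. For $i\equiv t\bmod 2$, all these factors are commuting self-adjoint contractions. Hence $\|f\|^2-\|Q'f\|^2\le\delta$ for every subproduct $Q'$.

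If the pair $(i,i+1)$ is far, the eigenvalues of $Q_i$ on $\{x,\tau_ix\}$ are $1$ and $-e^{-|E(x_i)-E(x_{i+1})|/N}$. So every eigenvalue $\lambda\ne1$ of $Q_i^{\rm far}$ satisfies $1-\lambda^2\ge N^{-3}$. It follows that $f$ is within $\sqrt{N^3\delta}$ of a function fixed by $Q_i^{\rm far}$. Such a function is also invariant under the map $\tau_i^{\rm far}$ that swaps the pair if it is far. Therefore

$$\|f-Q_i^{\rm far}f\|+\|f-f\circ\tau_i^{\rm far}\|\lesssim\sqrt{N^3\delta}. \tag{5}$$

Telescoping over $i$ gives $\|\hat Qf-Q^{\rm near}f\|\lesssim\sqrt{N^5\delta}$.

Let $S$ swap all near pairs of the given parity. Each of these swaps is accepted with probability at least $e^{-N^{-3}}$, so $Q^{\rm near}(x,Sx)\ge1/e$. Hence

$$\delta\ge\|f\|^2-\|Q^{\rm near}f\|^2=\sum_{x,x'}\Pi(x)Q^{\rm near}(x,x')\big(f(x')-Q^{\rm near}f(x)\big)^2\ge\tfrac1e\|f\circ S-Q^{\rm near}f\|^2 .$$

Finally, $S_t=\tau_t^{\rm far}\circ S$, so (5) also bounds $\|f\circ S-f\circ S_t\|$. The triangle inequality completes the proof. ∎

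Now let $G^2\Pi=\bar R_k(x,\cdot)$. Lemma 2 gives $\eta_0:=1-\langle G,RG\rangle\lesssim M^2/k$. Starting from $G_0=G$, apply in turn the operators of the hidden updates, the visible updates, the even swaps, and the odd swaps. Call the results $G_1,\dots,G_4$.

Each operator is a self-adjoint contraction, so $G_4=R^*G$ and $\langle G,G_4\rangle=1-\eta_0$. Thus

$$\|G-G_4\|^2\le2\eta_0,\qquad \|G_{i-1}\|^2-\|G_i\|^2\le2\eta_0\quad(i=1,\dots,4).$$

The first two operators are projections, so $\|G-G_1\|^2+\|G-G_2\|^2\lesssim\eta_0$. The function $G_1$ does not depend on any hidden layer, and $G_2$ does not depend on any visible layer. By the description of the Dirichlet form in section 2.2, this proves (S1) with $\eta\lesssim\eta_0$.

Apply lemma 4 to $G_2$ for even $t$ and to $G_3$ for odd $t$. Since $G_2$ and $G_4$ are close to $G$ and $S_t$ is an involution, we get for all $t$

$$\|G-G_3\circ S_t\|^2+\|G_3-G\circ S_t\|^2\lesssim N^5\eta_0 .$$

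Hence $\|G-G\circ S_{s+1}\circ S_s\|^2\lesssim N^5\eta_0$. By (4), this is (S2). So $G$ is again $\eta$-stationary with $\eta$ as in (3).

### 5.3. Step 3: One reweighting per temperature

For reweightings $(g_s)_{s\in\mathcal I}$, with the convention $g_{N+2}=g_N$, define the *defect*

$$\xi=\sum_{s\in\mathcal I}\frac{D_{\beta_s}(g_s)+\|g_s-g_{s+2}\|_{\beta_s}^2}{\|g_s\|_{\beta_s}^2}.$$

**Lemma 5.** *Let $G$ be $\eta$-stationary and $X\sim G^2\Pi$. There are reweightings $(g_s)_{s\in\mathcal I}$, depending on $X$, such that $\mathbb E\,\xi\lesssim N^2\eta/\varepsilon$ and the law of $X_N$ is within $e^2\varepsilon$ of $\mathbb E\,\pi_1^{g_N}$.*

*Proof.* For $t\in\mathcal I$, let $p_t$ be the law of $X_{-t}$. Define $Y^{t,s}$ for all $s\in\mathcal I$ by $Y^{t,t}=X_{-t}$ and $Y^{t,s+2}=\sigma_sY^{t,s}$. Each $Y^{t,s}$ is the image of $X_{-t}$ under a fixed bijection. So every function $\Psi\ge0$ satisfies

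$$\mathbb E\,\frac{\Psi(Y^{t,s})}{p_t(X_{-t})}\le\sum_y\Psi(y). \tag{6}$$

*A common potential.* Put

$$\psi_s=\frac1N\sum_{i=0}^sE(X_i),\qquad \omega_s(z)=e^{\psi_s-\beta_sE(z)},\qquad \gamma_t=\frac{\Pi(X)}{\omega_t(X_t)} .$$

We claim that

$$e^{-2}\le\frac{\Pi([Y^{t,s},z]_s)}{\gamma_t\,\omega_s(z)}\le e^2,\qquad\text{and that this ratio is }1\text{ for }s=t. \tag{7}$$

First consider $[X_{-t},z]_s$. For $s\ge t$, the states $X_{t+1},\dots,X_s$ each move down one level. This multiplies their weight by $e^{\psi_s-\psi_t}$, so $\Pi([X_{-t},z]_s)=\gamma_t\omega_s(z)$. For $s<t$, the states $X_s,\dots,X_{t-1}$ each move up one level. The same formula then holds with the extra factor $e^{(E(X_t)-E(X_s))/N}\in[e^{-1},e]$.

Replacing $X_{-t}$ by $Y^{t,s}$ changes each of $N$ energies by at most $1/N$. This contributes another factor in $[e^{-1},e]$ and proves (7).

The claim says that every component sees essentially the same weights $\omega_s$ when it is carried along the ladder. This is where uniform spacing matters most.

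*The superposition.* Let $a_N=N/\varepsilon$ and $a_t=1$ for $t\ne N$. Define $g_s\ge0$ by

$$g_s(z)^2=\sum_{t\in\mathcal I}\frac{a_t\gamma_t}{p_t(X_{-t})}\,G([Y^{t,s},z]_s)^2 .$$

By (7), the contribution of $t=s$ to the measure $\omega_sg_s^2$ is $a_s$ times the conditional law of $X_s$ given $X_{-s}$. This measure therefore has mass at least $1$, and

$$\frac{\pi_{\beta_s}(z)}{\|g_s\|_{\beta_s}^2}=\frac{\omega_s(z)}{\sum_{z'}\omega_s(z')g_s(z')^2}\le\omega_s(z). \tag{8}$$

*The defect.* The triangle inequality for the Euclidean norm in the index $t$ gives

$$\big(g_s(z)-g_{s'}(z')\big)^2\le\sum_{t\in\mathcal I}\frac{a_t\gamma_t}{p_t(X_{-t})}\big(G([Y^{t,s},z]_s)-G([Y^{t,s'},z']_{s'})\big)^2 .$$

Insert this and (8) into the definition of $\xi$. Use (7) to bound $\gamma_t\omega_s(z)$ by $e^2\Pi([Y^{t,s},z]_s)$, and take expectations with (6). For each pair $(s,t)$, what remains is at most $e^2a_t$ times the two sums in (S1) and (S2). Hence

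$$\mathbb E\,\xi\le2e^2\eta\,|\mathcal I|\sum_ta_t\lesssim N^2\eta/\varepsilon .$$

*The original chain.* The measure $\omega_Ng_N^2$ is proportional to $\pi_1^{g_N}$. It equals $a_N$ times the conditional law of $X_N$ given $X_{-N}$, plus a non-negative remainder. By (6), (7), and $\|G\|=1$, the remainder has expected mass at most $e^2N$. So the expected distance between $\pi_1^{g_N}$ and the conditional law is at most $e^2N/a_N=e^2\varepsilon$. Averaging over $X$ proves the last assertion. ∎

### 5.4. Step 4: Gluing the reweightings

We cannot simply take $g=g_N$, because states that are negligible at $\beta=1$ may dominate at other temperatures. Instead, each state takes its value from the temperature at which it carries the most weight.

**Lemma 6.** *There is an absolute constant $c>0$ with the following property. If $(g_s)_{s\in\mathcal I}$ has defect $\xi\le cN^{-4}$, then some reweighting $g$ satisfies $\rho(g)\lesssim N\xi$ and $d_{\rm TV}(\pi_1^g,\pi_1^{g_N})\lesssim\sqrt{N\xi}$.*

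*Proof.* Let $Z_s(f)=\sum_ze^{-\beta_sE(z)}f(z)^2$ and $\chi_s=-\ln Z_s(g_s)$. By (1), we have $\|g_s-g_{s+2}\|_\beta\le e^2\sqrt\xi\,\|g_s\|_\beta$ for both $\beta=\beta_s$ and $\beta=\beta_{s+2}$. For small $c$, this implies

$$|\ln Z_{s'}(g_s)-\ln Z_{s'}(g_{s'})|\lesssim\sqrt\xi\qquad\text{for } s,s'\in\mathcal I,\ |s-s'|=2 .$$

Cauchy–Schwarz gives $Z_s(g_s)^2\le Z_{s-2}(g_s)Z_{s+2}(g_s)$. Together, these show

$$\chi_{s-2}-2\chi_s+\chi_{s+2}\le C_1\sqrt\xi$$

for an absolute constant $C_1$. Thus $\tilde\chi_s=\chi_s-C_1\sqrt\xi\,s^2/8$ is concave on $\mathcal I$. For small $c$, it differs from $\chi_s$ by at most $1$.

The weights $u_s(z)=e^{\tilde\chi_s-\beta_sE(z)}$ are therefore log-concave in $s$, and they agree with $\pi_{\beta_s}(z)/\|g_s\|_{\beta_s}^2$ up to a factor of $e$. Let $s(z)$ maximize $u_s(z)$ over $\mathcal I$, and define

$$g(z)=g_{s(z)}(z).$$

By log-concavity, $u_{s'}(z)\ge u_s(z)$ for all $s'$ between $s$ and $s(z)$. Telescoping from $s$ to $s(z)$ and applying Cauchy–Schwarz gives

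$$u_s(z)\big(g(z)-g_s(z)\big)^2\le N\sum_{s'\in\mathcal I}u_{s'}(z)\big(g_{s'}(z)-g_{s'+2}(z)\big)^2 .$$

Summing over $z$, we obtain

$$\|g-g_s\|_{\beta_s}^2\lesssim N\xi\,\|g_s\|_{\beta_s}^2\qquad\text{for all }s\in\mathcal I. \tag{9}$$

For small $c$, this implies $\|g\|_{\beta_s}\ge\frac12\|g_s\|_{\beta_s}>0$. Moreover, $D_{\beta_s}(g)\le2D_{\beta_s}(g_s)+2\|g-g_s\|^2_{\beta_s}$, so $\rho_{\beta_s}(g)\lesssim N\xi$. Every $\beta\in[0,1]$ is within $1/N$ of some $\beta_s$ with $s\in\mathcal I$, and (1) gives $\rho(g)\lesssim N\xi$. The bound on the distance follows from (2) and the case $s=N$ of (9). ∎

### 5.5. Step 5: Combining the estimates

By steps 1 and 2, the distribution produced by either $P^k$ or $\bar R_k$ is within $3\varepsilon$ of $G^2\Pi$, where $G$ is $\eta$-stationary and $\eta$ satisfies (3). Take the reweightings from lemma 5. By Markov's inequality, there is a number $\xi_0\lesssim N^2\eta/\varepsilon^2$ with $\mathbb P(\xi>\xi_0)\le\varepsilon$.

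Suppose first that $\xi_0\le c\varepsilon^2N^{-4}$. On the event $\xi\le\xi_0$, take $g$ from lemma 6. On its complement, take $g\equiv1$. Then $\rho(g)\lesssim N\xi_0$ always holds, and the output distribution is within $O(\varepsilon)$ of $\mathbb E\,\pi_1^g$.

If instead $\xi_0>c\varepsilon^2N^{-4}$, then $1\lesssim N^6\eta/\varepsilon^4$. In this case we use that every distribution on $\Omega$ equals $\pi_1^g$ for some $g$, and that $\rho(g)\le1$.

In both cases the output is within $O(\varepsilon)$ of a mixture of distributions $\pi_1^g$ with

$$\rho(g)\lesssim\frac{N^6\eta}{\varepsilon^4}\lesssim\frac{M^{13}}{\varepsilon^7k}.$$

Dividing $\varepsilon$ by an absolute constant proves the first assertion of theorem 1(b). The error bound follows because $\operatorname{err}$ is convex and 1-Lipschitz. ∎

## 6. Discussion

Exchange moves cannot distinguish the family $\pi_\beta$ from a reweighted family $\pi^g_\beta$. Only Gibbs sampling can remove a wrong reweighting. Theorem 1 shows that this is the only obstacle: if every harmful reweighting leaks at some temperature, PT converges without having to know which temperature that is.

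A tempering chain can mix exponentially more slowly than the untempered chain [12]. Corollary 1 rules out such a loss for the samples of PT with a sufficiently fine uniform ladder of polynomial size. Theorem 2 shows that slow modes of the product chain can be irrelevant for the samples even when tempering is needed.

Slow convergence can nevertheless affect training. The end of Appendix B gives RBMs with one hidden unit for which every PT scheme of subexponential cost has gradient bias at least $\frac12-o(1)$. The mechanism is the lack of persistence studied in [12, 13]. The hypothesis in [6] that PT is not rapidly mixing in general therefore also holds for the gradient estimate itself.

The proof of theorem 1 never uses the bilinear form of the energy. It applies unchanged to two-block Gibbs sampling for any energy on $\{0,1\}^{m+n}$, for example to deep Boltzmann machines with the odd and even layers as blocks.

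The result has limits. The polynomial $\Lambda$ is large and has not been optimized, so tuning the ladder can still matter greatly in practice. The lower bound concerns the worst starting state, and the upper bound for $R$ concerns time averages. The competitors in corollary 1 keep their ladder fixed during the run and use the family $\pi_\beta$. Annealed initializations, tempered transitions [19], and other interpolating families such as those in [11] are not covered. It remains open whether far fewer than $\Delta$ temperatures suffice in theorem 1(b).

## 7. Conclusion

For every binary RBM, a single function $B$ determines the worst-case sampling error and gradient bias of PT, up to an arbitrarily small additive error and a polynomial factor in time. The function is defined by Gibbs sampling on one copy of the model. It yields a necessary and sufficient condition for rapid convergence of the original chain, which the spectral gap of the product chain cannot provide. It also justifies a common practice: with about $\Delta$ uniformly spaced inverse temperatures, time averages of the even–odd algorithm are within a polynomial factor of the best PT scheme for the given RBM.

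## Appendix A. Slow variation of reversible chains

We prove lemma 3 by the classical argument for polynomials that are bounded at integer points [20]. It uses A. A. Markov's inequality: a polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le(2d^2/l)\max|p|$ on any interval of length $l$.

If $k<16d^2$, only $j=0$ occurs, so assume $k\ge16d^2$. Fix a set $A$. The spectral decomposition gives

$$U^{k+s}(x,A)=f(s):=\sum_ia_ie^{-\theta_i(k+s)},\qquad\theta_i\ge0,\qquad\sum_i|a_i|\le\Pi(x)^{-1/2}\le e^H .$$

This formula defines $f$ for all real $s\ge0$. Since $\theta^de^{-\theta k}\le d!/k^d$, we have $|f^{(d)}|\le e^Hd!/k^d$. The Taylor polynomial $p$ of degree $d-1$ at $0$ therefore satisfies $|f-p|\le e^H2^{-d}\le\varepsilon$ on $[0,k/2]$.

At the integers of this interval, $f$ is a probability, so $|p|\le2$ there. On the whole interval, Markov's inequality gives

$$\max|p|\le2+\max|p'|\le2+\frac{4d^2}k\max|p| .$$

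Thus $\max|p|\le4$ and $\max|p'|\le16d^2/k$. It follows that $|f(j)-f(0)|\le2\varepsilon+16d^2j/k\le3\varepsilon$. ∎

## Appendix B. Separating the original chain from the product chain

We prove theorem 2. Let $L$ be a sufficiently large fixed integer, and put $b=\ln(4L)$ and $a=100b$. The size parameter is $q\to\infty$. A quantity is *negligible* if it is $e^{-\Omega(q)}$, with constants depending only on $L$.

The RBM has two independent parts. The first has a hidden unit $h_1$ and $Lq$ visible units with average $\bar v$, all with values $\pm1$. The second has a hidden unit $h_2$ and $q$ visible units with average $\bar u$, all with values in $\{0,1\}$. The energy is $E=E_1+E_2$, where

$$E_1=-aLq\,h_1(\bar v+0.4),\qquad E_2=q\big(b\bar u+h_2(L\bar u-1)\big).$$

After an affine recoding of the first part, this is a binary RBM up to an additive constant, with $m=(L+1)q$ and $\Delta=O(m)$. For large $L$ we have $|E_2|\le0.01\,aLq$.

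Given the hidden layer, the visible units are independent. In the first part they have mean $h_1\tanh(a\beta)$, and in the second part their mean is at most $e^{-\beta b}$. All concentration statements below follow from Hoeffding's inequality.

### Proof of part (a)

Let $\rho(g)\le r$, and define $\beta^\circ$ by $\tanh(a\beta^\circ)=0.3$. From any state, update the visible, the hidden, and again the visible layer at $\beta^\circ$. Except with negligible probability, these updates give $|\bar v|\le0.35$, then $h_1=1$, and then $\bar v\ge0.29$. The final energy is then at most $-0.68\,aLq$. Lemma 1(i), applied to a single component, shows

$$\pi^g_{\beta^\circ}(E>-0.68\,aLq)\le\sqrt{24r}+e^{-\Omega(q)} .$$

The density of $\pi_1^g$ with respect to $\pi^g_{\beta^\circ}$ is decreasing in $E$, so the same bound holds for $\pi_1^g$. All states with $h_1=-1$ have $E\ge-0.61\,aLq$. The bound therefore also holds for $\pi_1^g(h_1=-1)$.

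Now perform the same three updates at $\beta=1$, from any state with $h_1=1$. Except with negligible probability, the first gives $\bar v\ge0$ and $\bar u\le1/(2L)$, and the second gives $h_1=h_2=1$. The third then samples exactly from $\nu=\pi(\cdot\mid h_1=h_2=1)$. Using lemma 1(i) again,

$$d_{\rm TV}(\pi_1^g,\nu)\le2\sqrt{24r}+e^{-\Omega(q)} .$$

The choice $g\equiv1$ shows that $d_{\rm TV}(\pi,\nu)$ is negligible. This proves (a).

### Proof of part (b)

By lemma 1(ii), it suffices to find, for each ladder, a reweighting whose leak is negligible at every $\beta_t$ and which changes some $\pi_{\beta_t}$ by a constant distance. We use the following consequence of stationarity: if every transition out of a set $A$ has an endpoint in a set $A'$, then $D_\beta(1_A)\le\pi_\beta(A')$. Put $\beta_-=1/(20a)$ and $\beta_+=10/a$.

*Case 1: The ladder avoids $[\beta_-,\beta_+]$.* Let

$$A=\{h_1=-1\}\cup\{|\bar v|\le0.1\},\qquad g=1_A .$$

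Since $\pi$ is negligibly close to $\nu$, the probability $\pi(A)$ is negligible. Thus $d_{\rm TV}(\pi_1^g,\pi)\to1$.

For $\beta<\beta_-$ we have $\tanh(a\beta)\le0.05$. Hence $\pi_\beta(A^c)$ is negligible, and so is $\rho_\beta(g)$.

Now let $\beta>\beta_+$. A transition out of $A$ either reverses the sign of $E_1$ or starts from a state with $h_1=1$ and $|\bar v|\le0.1$. So it has an endpoint in $A'=\{E_1\ge-0.5\,aLq\}$. The set $A$ contains a configuration of the first part with $E_1=-0.6\,aLq$. Therefore

$$\rho_\beta(g)\le\frac{\pi_\beta(A')}{\pi_\beta(A)}\le2^{Lq+1}e^{-0.1\beta aLq}\le2\,(2/e)^{Lq}.$$

This settles case 1. For $N=0$, lemma 1(i) also gives the assertion about plain Gibbs sampling.

*Case 2: The ladder contains some $\beta'\in[\beta_-,\beta_+]$.* Only the second part matters here. Write $w_\beta$ for its unnormalized measure with weights $e^{-\beta E_2}$. Let

$$A=\{h_2=1,\ \bar u\le\tfrac1{2L}\},\qquad A'=\{h_2=0,\ \bar u\le\tfrac1{2L}\}\cup\{h_2=1,\ \bar u>\tfrac1{2L}\}.$$

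Every transition out of $A$ ends in $A'$. At most $e^{\kappa q}$ visible configurations have $\bar u\le1/(2L)$, where $\kappa=O(\ln L/L)$. Since $\beta_-=1/(2000\ln(4L))$, large $L$ ensures $\kappa\le\beta_-/4$ and $e^{-\beta_-L/4}\le\beta_-/16$. We have

$$e^{\beta q}\le w_\beta(A)\le e^{(\beta+\kappa)q},\qquad w_\beta(A')\le e^{\kappa q}+e^{3\beta q/4}(1+e^{-\beta L/2})^q .$$

The last term uses $L\bar u\ge\frac14+\frac12L\bar u$ for $\bar u>1/(2L)$. Hence $D_\beta(1_A)/\pi_\beta(A)$ is negligible, uniformly for $\beta\ge\beta_-/2$.

Next, $Z^0_\beta:=w_\beta(h_2=0)=(1+e^{-\beta b})^q$ is decreasing in $\beta$. At $\beta'$ we have

$$Z^0_{\beta'}\ge1.9^q,\qquad w_{\beta'}(h_2=1)\le\big(e^{\beta'}(1+e^{-\beta'L})\big)^q\le1.2^q .$$

So $p=\pi_{\beta'}(A)$ is negligible, and $p\ge e^{\beta_-q}/(2Z^0_{\beta'})$. For $\beta\le\beta_-/2$ it follows that

$$\pi_\beta(A)\le e^{3\beta_-q/4}/Z^0_{\beta'}\le2e^{-\beta_-q/4}\,p .$$

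Take $g=1+p^{-1/2}1_A$. Then $D_\beta(g)=D_\beta(1_A)/p$ and $\|g\|^2_\beta\ge\max\{1,\pi_\beta(A)/p\}$. Consequently,

$$\rho_\beta(g)\le\min\Big\{\frac{\pi_\beta(A)}p,\ \frac{D_\beta(1_A)}{\pi_\beta(A)}\Big\},$$

which is negligible for all $\beta\in[0,1]$. On the other hand, $\pi^g_{\beta'}(A)\ge\frac12$, while $\pi_{\beta'}(A)$ is negligible. This proves (b). ∎

### An example with a biased gradient

Consider the RBM with one hidden unit and energy $\beta_+E_2$, and let $\pi$ now denote its model distribution. The reweighting from case 2, with $\beta'=\beta_+$, has negligible leak for this RBM. The function $\pi(h_2=1\mid\bar u)$ has negligible mean under $\pi$. It equals $1-o(1)$ on $A$, so its mean under $\pi_1^g$ is at least $\frac12-o(1)$. By theorem 1(a), every PT scheme of cost $e^{o(q)}$ has worst-case bias at least $\frac12-o(1)$ in the derivative with respect to the hidden bias.
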